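# Bottlenecks and In-Degree: How Many Views Generically Identify a Directed Latent-Variable Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden variable is a bottleneck if it has three conditionally independent, full-rank observed views. Chaganty and Liang (2014) state that a discrete graphical model can be consistently estimated whenever all its hidden variables are bottlenecks. We show that this fails for directed models, where the number of views required is set by the largest in-degree $m$. We consider known graphs with unrestricted probability tables, whose observed variables are leaves with at least as many states as the hidden ones. Call a view of $h$ *downstream* if, given $h$, it is also independent of the ancestors of $h$. Then $\max(3,m)$ is exactly the number of downstream views per hidden variable that guarantees that generic parameters are determined up to finitely many choices. One more view determines them up to relabeling, at any depth and treewidth. Faithfulness and full rank cannot replace genericity: with three or more hidden states, no number of views is enough, even when $m=2$.

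## 1. Introduction

Much of the theory of discrete latent-variable models rests on one fact: three independent, full-rank views of a hidden variable determine their joint distribution with it, up to relabeling (Kruskal, 1977; Allman et al., 2009). A model with many hidden variables poses a second problem, since we must also learn how they interact.

Chaganty and Liang (2014) proposed a general solution. They apply tensor factorization to each hidden variable, select an *exclusive view* for every member of a clique, and solve for the clique marginal. They conclude that three views per hidden variable suffice in both directed and undirected models, and ask whether this requirement can be weakened.

For directed models, it must be strengthened, and this paper determines by how much. Let every node have at most $m$ parents, and put
$$r^*=\max(3,m).$$
Table 1 gives the results, in the setting of Section 2.

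| Downstream views per hidden variable | Conclusion |
|---|---|
| $r^*-1$ | In some network, generic parameters have infinitely many observational equivalents (Theorem 1). |
| $r^*$ | In every network, generic parameters have finitely many (Theorem 3). |
| $r^*+1$ | In every network, generic parameters are unique up to relabeling (Theorem 4). |
| Any number | With $m=2$ and at least three hidden states, faithful full-rank parameters can be unidentifiable (Theorem 2). |

*Table 1. The number of views needed.*

The first row adapts an example from causal inference (D'Amour, 2019). Our main contribution is the converse in the next two rows. It requires no layering of the graph, and a hidden variable need not have any child to itself.

After giving the counterexamples (Section 3), we proceed in two steps. First, we find a limit of the parameters in which conditioning on variables is the same as clamping them. The rank of the Jacobian then becomes a decoding problem, which we solve at the exact threshold (Section 4). Second, we show that with one view to spare, a competing solution must depend on the true one in a way that respects the order of the graph. This forces the two to coincide (Section 5). Our positive results concern identifiability and consistency; we do not give an efficient algorithm.

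## 2. Setup

Let $\mathcal G$ be a known directed acyclic graph in which each node has at most $m\ge1$ parents. Hidden nodes take values in $\{0,\dots,k-1\}$ and observed nodes in $\{0,\dots,d-1\}$, where $d\ge k\ge2$. Observed nodes are leaves and may have several parents. The parameters $\theta=(\theta_v)$ are the tables $\theta_v(v\mid \mathrm{Pa}(v))$. They range over a product $\Theta$ of closed simplices.

**Problem statement.** Let $\psi(\theta)$ be the distribution of the observed nodes. We call $\theta'\in\Theta$ an *alias* of $\theta$ if $\psi(\theta')=\psi(\theta)$. Permuting the states of hidden variables gives aliases, called *relabelings*. We ask when there are finitely many aliases, and when all are relabelings. A property is *generic* if it holds outside the zero set of a polynomial that does not vanish identically on $\Theta$.

**Notation.** The sets $\mathrm{An}(v)$ and $\mathrm{De}(v)$ of ancestors and descendants include $v$. A set is *ancestral* if it contains the parents of its members. Disjoint ancestral sets are mutually independent. We fix a topological order, to which "first" and "last" refer. We write $\mathbb P,\mathbb E$ for $\theta$ and $\mathbb P',\mathbb E'$ for $\theta'$.

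### 2.1. Assumptions

For hidden $h$ and observed $x$, let $A(h,x)$ be the set of nodes with a directed path to $x$ that avoids $h$. It includes $x$.

**Definition 1 (Downstream views).** Observed descendants $x_1,\dots,x_r$ of $h$ are *downstream views* of $h$ if the sets
$$\mathrm{An}(h),\ A(h,x_1),\ \dots,\ A(h,x_r)$$
are pairwise disjoint. We call $A_j(h)=A(h,x_j)$ a *branch* of $h$.

Such views are mutually independent given $h$. Each matrix $\mathbb P(x_j\mid h)$ generically has full column rank, as we see by letting the nodes on a path from $h$ to $x_j$ copy their predecessors. We repeatedly use
$$v\in A_j(h)\ \Rightarrow\ \mathrm{Pa}(v)\subseteq A_j(h)\cup\{h\},\qquad\quad \mathrm{An}(x_j)=A_j(h)\cup\mathrm{An}(h).\tag{1}$$

**Assumption 1 ($r$ views).** Every hidden node $h$ has $r$ downstream views. We fix a choice $x_1(h),\dots,x_r(h)$.

The views of Chaganty and Liang need not be downstream, but the two counts differ by at most one (see Appendix A.1).

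**Lemma 1 (At most one view is not downstream).** *If $r$ observed nodes are pairwise d-separated by $h$ and none is independent of $h$, then $r-1$ of them are downstream views of $h$.*

We call a model *regular* if each observed node has one parent, each hidden node has full support, the distribution is faithful to $\mathcal G$, and each $\mathbb P(x_j(h)\mid h)$ has full column rank. A regular model with $r\ge3$ is bottlenecked and satisfies Assumptions 1–3 of Chaganty and Liang. Regularity is an open condition on $\theta$. We use it only to show that our counterexamples meet their hypotheses.

## 3. Bottlenecks

Views tell us about a hidden variable by varying while other things are held fixed. They cannot do so if they are themselves among the variables on which a table conditions.

**Theorem 1 (Too few views).** *For every $m\ge4$, there is a network of in-degree $m$ with $r=m-1$ in which every strictly positive $\theta$ has a continuum of aliases with distinct clique marginals. Generic $\theta$, and its nearby aliases, are regular. For $m\le3$, there is a network with $r=2$ in which generic $\theta$ has infinitely many aliases.*

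*Proof.* Take a root $g$ with children $a=(a_1,\dots,a_{m-1})$, and a node $c$ with parents $(g,a)$. This is the multi-cause graph studied by D'Amour (2019). Make all these nodes hidden, and give each of $a_1,\dots,a_{m-1},c$ its own $m-1$ observed leaves. One leaf from each $a_j$ provides the views of $g$.

The observed distribution depends on $\theta_c$ only through $\mathbb P(a,c)$. Choose nonzero $\zeta,\kappa$ with $\sum_t\zeta(t)=0$ and $\sum_g\mathbb P(g,a)\kappa(g,a)=0$ for every $a$. Adding a small multiple of $\zeta(t)\kappa(g,a)$ to $\theta_c(t\mid g,a)$ preserves $\mathbb P(a,c)$ and changes $\mathbb P(g,a,c)$. Generic parameters of a discrete Bayesian network are faithful (Meek, 1995), so they are regular here.

For the last claim, take one hidden node with two leaves. It has $2kd-k-1$ parameters. Its observed distributions are matrices of rank at most $k$ whose entries sum to one, a set of dimension $2kd-k^2-1$. □

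Thus no estimator is consistent on all regular bottlenecked networks of in-degree four. The gap in the argument of Chaganty and Liang is the assertion, following their Definition 3, that cliques are always bidependent. Their directed cliques consist of a node and its parents, and the parents need not be adjacent. Above, $g$ separates $a_1$ from $a_2$, and $g$ has no exclusive view in the clique of $c$. This objection does not concern undirected models, or directed models in which every hidden node has a leaf of its own.

The same failure can occur with arbitrarily many more views than parents.

**Theorem 2 (Regularity is never enough).** *For every $k\ge3$ and $r\ge3$, there is a network of in-degree two with $r$ downstream views per hidden node, and a continuum of regular parameters that have the same observed distribution but distinct clique marginals.*

*Proof.* Let the root $g$ have children $a_1,\dots,a_r$. Write $b_1=a_1$, and for $2\le j\le r$ add a node $b_j$ with parents $(b_{j-1},a_j)$. Add $c$ with parents $(g,b_r)$. All these nodes are hidden, and each except $g$ receives $r$ leaves. One leaf from each $a_j$ provides the views of $g$.

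Let $\Theta_0$ be the face of $\Theta$ on which $\theta_{b_j}(0\mid u)=0$ for all $j\ge2$ and $u\ne(0,0)$. In its relative interior, every hidden node has full support, and $b_r=0$ implies $a=(0,\dots,0)$. Choose nonzero $\zeta,\kappa$ with $\sum_t\zeta(t)=0$ and $\sum_g\mathbb P(g,a=0)\kappa(g)=0$. Add a small multiple of $\zeta(t)\kappa(g)$ to $\theta_c(t\mid g,0)$. Since $b$ is independent of $g$ given $a$, this preserves $\mathbb P(a,b,c)$ and hence the observed distribution. It changes $\mathbb P(g,b_r,c)$.

It remains to show that generic points of $\Theta_0$ are regular. The rank conditions involve only unconstrained tables. For faithfulness, note that $\Theta_0$ contains every network on this graph whose variables stay in $\{1,2\}$. By Meek's theorem, one of these binary networks is faithful. Each required dependence is the nonvanishing of a polynomial, so it holds generically on $\Theta_0$. Openness then makes the small perturbations regular too. □

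## 4. Recovering parameters locally

We now show that the obstruction in Theorem 1 is the worst that can occur generically.

**Theorem 3 (Finitely many aliases).** *If $r\ge\max(3,m)$, then for generic $\theta$ the derivative $D\psi(\theta)$ is injective and $\theta$ has finitely many aliases.*

The second assertion follows from the first by a standard argument, given in Appendix A.2.

**Lemma 2 (Aliases of generic points).** *Suppose $D\psi$ is generically injective. Then generic $\theta$ has finitely many aliases. Moreover, if $Z\subseteq\Theta$ is semialgebraic with empty interior, generic $\theta$ has no alias in $Z$.*

**Example.** Let a binary hidden node have three leaves that almost always copy it. Changing the prior moves probability between $000$ and $111$. Changing a leaf parameter moves probability between one of these strings and a neighbor. These seven moves form a spanning tree on $\{0,1\}^3$, so they are linearly independent. We seek a similar description for every network.

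### 4.1. Clamping

The *default* value of a node is the maximum of its parents' values, or $0$ for a root. Given a node $c$, let $\omega(c,u,t)$ be the assignment obtained by clamping $\mathrm{Pa}(c)=u$ and $c=t$, and giving every other node its default value.

**Lemma 3 (Reduction to clamping).** *Consider real arrays $\lambda$ such that $\sum_t\lambda(c,u,t)=0$ for all $c,u$, and*
$$\sum_{c,u,t}\lambda(c,u,t)\,F(\omega(c,u,t))=0\tag{2}$$
*for every function $F$ of the observed nodes. If the only such array is zero, then $D\psi$ is generically injective.*

*Proof.* Number the nodes $v_1,\dots,v_p$ in order. Let $v_i$ take each non-default value with probability $\epsilon^{2^{p-i}}$. The measure
$$\mathbf 1[\mathrm{Pa}(c)=u,\ c=t]\prod_{v\ne c}\theta_v(v\mid\mathrm{Pa}(v))$$
has mass $\mathbb P(\mathrm{Pa}(c)=u)>0$. Let $Q_{c,u,t}$ be its normalization. The derivative of the joint distribution in a direction $\delta$ is $\sum\lambda(c,u,t)Q_{c,u,t}$, where $\lambda(c,u,t)=\mathbb P(\mathrm{Pa}(c)=u)\,\delta_c(t\mid u)$.

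As $\epsilon\to0$, $Q_{c,u,t}$ tends to the point mass at $\omega=\omega(c,u,t)$. To see this, let another assignment respecting the clamps first differ from $\omega$ at $v_i$. The earlier factors agree, and the other assignment pays $\epsilon^{2^{p-i}}$ at $v_i$. The remaining factors of $\omega$ multiply to at least a constant times $\epsilon^{2^{p-i}-1}$. The ratio of the two weights is therefore $O(\epsilon)$.

By hypothesis, the limiting map from $\lambda$ to observed signed measures is injective. So $D\psi$ is injective for small $\epsilon$, and one of its maximal minors is a nonzero polynomial. □

We use two facts about $\omega(c,u,t)$. Both follow from (1).

- **(C1)** If $c$ lies in a branch of $h$, then every clamped node other than $h$ lies in that branch.
- **(C2)** Consider $h$ and the clamped nodes of $A_j(h)$. The view $x_j(h)$ equals the largest value among those that reach it by a path whose later nodes are unclamped nodes of $A_j(h)$. These always include $h$ or a clamped descendant of $h$.

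In particular, the view of a *free* branch, one with no clamped node, equals the value of $h$.

### 4.2. Readings

We will choose functions $F$ in (2) that isolate single coefficients. Say that $F$ is *blind* to a node $c$ if, for every $u$, the value $F(\omega(c,u,t))$ does not depend on $t$. Such a node contributes zero to (2).

**Definition 2 (Reading).** If at least $r-1$ views of a hidden node $h$ share a value $y$, its *reading* is $\rho_h=y$. Otherwise, $\rho_h$ is the whole vector of its views. For an observed node, $\rho_h$ is its value.

This is well defined because $r\ge3$.

**Lemma 4 (Readings respond only to ancestors).** *At $\omega(c,u,t)$ we have $\rho_c=t$. If $c\notin\mathrm{An}(h)$, then $\rho_h$ is blind to $c$.*

*Proof.* Changing $t$ affects only descendants of $c$, which settles the claims about readings of observed nodes. If $c$ is hidden, all its branches are free, so $\rho_c=t$.

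Now let $h$ be hidden and $c\notin\mathrm{An}(h)$. If $c$ is in no branch of $h$, no view of $h$ descends from $c$. Otherwise, (C1) leaves $r-1$ branches free. Then $\rho_h$ is the value of $h$, which does not depend on $t$. □

For a parent $g$ of $c$, write $\rho_g(u)$ for its reading at $\omega(c,u,t)$. By Lemma 4, this does not depend on $t$. Call $u$ *deceptive* if, for some parent $g$, the reading $\rho_g(u)$ is a single value different from $u_g$.

**Lemma 5 (Deceptive assignments).** *Let $r\ge\max(3,m)$. Deceptive assignments exist only if $r=m$. If $\lambda$ is as in Lemma 3 and vanishes at all proper ancestors of $c$, then $\lambda(c,u,\cdot)=0$ for every deceptive $u$.*

This lemma, proved in Appendix A.3, is what makes the threshold exact.

*Proof of Theorem 3.* Suppose $\lambda\neq0$ is as in Lemma 3, and let $c$ be the first node at which it is nonzero. For non-deceptive $u$ and any $t$, take
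$$F=\mathbf 1[\rho_c=t]\prod_{g\in\mathrm{Pa}(c)}\mathbf 1[\rho_g=\rho_g(u)].\tag{3}$$
This is blind to all nodes outside $\mathrm{An}(c)$, so only $c$ contributes to (2). By Lemma 5, only its non-deceptive assignments contribute.

Every parent $g$ has a free branch. This follows from (C1) if $c$ is in a branch of $g$, and otherwise from $m-1<r$. So the readings determine a non-deceptive assignment: $\rho_g(u)$ either equals $u_g$, or is a vector that displays $u_g$ in the free branch.

Thus (2) says that $\lambda(c,u,t)=0$. Together with Lemma 5, this contradicts the choice of $c$. Lemmas 3 and 2 finish the proof. □

## 5. Recovering parameters globally

An injective Jacobian does not exclude distant aliases. Allman et al. (2014) give small networks with finitely many aliases, some of which are not relabelings. One additional view rules this out.

**Theorem 4 (Uniqueness).** *If $r\ge\max(3,m)+1$, then every alias of a generic $\theta$ is a relabeling.*

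We assume this bound on $r$ throughout the section. The plan is to treat a hypothetical alias as a function of $\theta$ and differentiate it with respect to one table at a time. This moves equalities between distributions upward from the observed nodes.

### 5.1. Subnetworks and paths

Let $\mathcal G_w$ be the network on the non-descendants of $w$, and let $\psi_w$ be its observed distribution. This is a marginal of $\psi$. For a hidden node $h$ of $\mathcal G_w$, equation (1) shows that $x_j(h)$ descends from $w$ only if $w\in A_j(h)$. Hence $\mathcal G_w$ satisfies Assumption 1 with $r-1$ views. By Theorem 3, $D\psi_w$ is generically injective.

The first descendant of $g$ in a branch $A_j(g)$ is called an *entry child* of $g$. By (1), it is a child of $g$, and its other parents lie in the ancestral set $A_j(g)\setminus\mathrm{De}(g)$. Every hidden node has $r$ distinct entry children.

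**Lemma 6 (Disjoint paths).**

*(a) Let $S$ be a set of nodes in a subgraph where each hidden node has at least $|S|$ children. That subgraph contains vertex-disjoint directed paths, one from each node of $S$, ending at observed nodes.*

*(b) Given vertex-disjoint directed paths from the members of a hidden set $S$, choose a hidden node on each, and call the resulting tuple $z$. The square matrix $\mathbb P(S,z)$ is generically invertible.*

*Proof.* For (a), delete fewer than $|S|$ nodes. Starting at a surviving member of $S$, we can always step to a surviving child until we reach an observed node. Menger's theorem now gives the paths. For (b), let the members of $S$ be independent and uniform, and let the other nodes on the paths copy their predecessors. The determinant is then nonzero. □

### 5.2. The alias map

Let $Z\subseteq\Theta$ consist of the boundary and the points where any of the following loses full rank: $D\psi$, a derivative $D\psi_w$, a matrix $\mathbb P(h,x_j(h))$, or one of the finitely many matrices in Lemma 6(b). By Lemma 2, we may restrict attention to $\theta$ with no alias in $Z$.

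Kruskal's theorem (1977) implies the following. If a three-way tensor is a sum of $k$ rank-one terms whose three factor matrices have full column rank, then it has no other decomposition into $k$ rank-one terms, apart from order and scaling. We can therefore relabel any alias so that it is *aligned*:
$$\mathbb P'(h,x_j(h))=\mathbb P(h,x_j(h))\qquad\text{for all hidden }h\text{ and }j=1,2,3.\tag{4}$$

Suppose Theorem 4 fails. Then the semialgebraic set of such $\theta$ having an aligned alias $\theta'\ne\theta$ has nonempty interior. A semialgebraic relation admits a semialgebraic selection, and a semialgebraic map on an open set is $C^1$ on a dense open subset (van den Dries, 1998). So there are a product of open balls $U=\prod_vU_v$ and a $C^1$ map $\Phi$ on $U$ such that
$$\theta'=\Phi(\theta)\text{ is an aligned alias of }\theta,\qquad\theta'\ne\theta,\qquad\theta,\theta'\notin Z.$$
From now on, primes refer to $\Phi(\theta)$.

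**Lemma 7 (The alias map respects the graph).** *The table $\theta'_v$ depends only on $\theta_{\mathrm{An}(v)}$. If $H$ is ancestral and we vary only the tables of $\theta$ outside $H$, then $\theta'_H$ stays fixed and the remaining tables of $\theta'$ cover an open set.*

*Proof.* Differentiate $\psi_w(\theta')=\psi_w(\theta)$ with respect to $\theta_w$. The right side has derivative zero, and $D\psi_w(\theta')$ is injective. Hence $\partial\theta'_v/\partial\theta_w=0$ for all $v\notin\mathrm{De}(w)$, which is the first claim.

Next, $D\psi(\theta')D\Phi=D\psi(\theta)$ shows that $D\Phi$ is invertible. It is block triangular with respect to $H$ and its complement. The diagonal block for the complement is therefore invertible, and the inverse function theorem applies. □

Call a set of nodes *matched* if it has the same joint distribution under $\theta$ and $\theta'$ for every $\theta\in U$. Sets of observed nodes are matched.

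Let $f$ be a real function of $\mathrm{Pa}(w)$. Add $sf(u)$ to $\theta_w(1\mid u)$ and subtract it from $\theta_w(0\mid u)$, for every $u$. Define
$$(M_wf)(u)=\frac{d}{ds}\,\theta'_w(1\mid u)\Big|_{s=0}.$$
By Lemma 7, the operator $M_w$ depends only on $\theta_{\mathrm{An}(w)}$.

**Lemma 8 (Substitution).** *Suppose $B\cup\{w\}$ is matched and $B\cap\mathrm{De}(w)=\emptyset$. For all functions $f$ of $\mathrm{Pa}(w)$ and $F$ of $B$,*
$$\mathbb E[fF]=\mathbb E'[(M_wf)F].$$

*Proof.* Matching gives $\mathbb E[\theta_w(1\mid\mathrm{Pa}(w))F]=\mathbb E'[\theta'_w(1\mid\mathrm{Pa}(w))F]$. Differentiate in $s$. By Lemma 7, the distribution of the non-descendants of $w$ stays fixed on both sides. □

### 5.3. Moving up the graph

The main step is to show that, at an entry child of $g$, the operator $M_w$ fixes functions of $g$.

**Lemma 9 (Entry children).** *For every node $g$:*

*(a) The set $\{g\}\cup X$ is matched whenever $X$ consists of at most $m$ observed non-descendants of $g$.*

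*(b) If $g$ is hidden, then $M_w\varphi=\varphi$ throughout $U$, for every entry child $w$ of $g$ and every function $\varphi$ of $g$.*

*Proof.* We use induction in reverse topological order. The claim is immediate for observed $g$.

Let $g$ be hidden, and let $w$ be its entry child in a branch $A$. Choose two other branches among the first three. Call one $\tilde A$, with entry child $\tilde w$, and let $x$ be the view of the other. Put $f=M_w\varphi$ and $\tilde f=M_{\tilde w}\varphi$. By induction and Lemma 8,
$$\mathbb E'[fF]=\mathbb E[\varphi F]=\mathbb E'[\tilde fF]\tag{5}$$
for every function $F$ of at most $m$ observed nodes that descend from neither $w$ nor $\tilde w$.

*Freeing the other tables.* Let $H=\mathrm{An}(w)\cup\mathrm{An}(\tilde w)$, and fix $\theta_H$. This fixes $f$, $\tilde f$ and $\theta'_H$. The quantity $\mathbb E'[(f-\tilde f)F]$ is a polynomial in the tables of $\theta'$ outside $H$. By Lemma 7, it vanishes on an open set. It therefore vanishes for every choice of those tables, including deterministic ones.

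*Choosing the tables.* Let $R=\mathrm{Pa}(w)\setminus\{g\}$. Apply Lemma 6(a) in $\mathcal G_g$ to obtain disjoint paths from $R$ to observed non-descendants of $g$. Each meets the ancestral set $H$ in an initial segment. Let $z$ list the last nodes of these segments. They lie in $A\setminus\mathrm{De}(g)$, because $H\subseteq A\cup\tilde A\cup\mathrm{An}(g)$, and $\tilde A\cup\mathrm{An}(g)$ is ancestral and misses $R$.

Add a path from $g$ to $x$. Its later nodes lie outside $H$. It consists of descendants of $g$, so it misses the other paths. We now have at most $m$ disjoint paths, and their endpoints descend from neither $w$ nor $\tilde w$. Let every path node outside $H$ copy its predecessor. The endpoints then display $(g,z)$, so
$$\mathbb E'[(f-\tilde f)\,G(g,z)]=0\qquad\text{for every function }G.\tag{6}$$
This expectation involves only the unchanged tables $\theta'_H$.

*Removing the other parents.* The sets $\mathrm{An}(g)$, $A\setminus\mathrm{De}(g)$ and $\tilde A\setminus\mathrm{De}(g)$ are disjoint and ancestral, hence independent. So (6) gives, for every value $y$ of $g$ and every value of $z$,
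$$\sum_q\mathbb P'(R=q,z)\,\Big(f(y,q)-\mathbb E'[\tilde f\mid g=y]\Big)=0.$$
The matrix $\mathbb P'(R,z)$ is invertible. Thus $f$ depends on $g$ alone, as it also does trivially when $R$ is empty.

Now let $F$ range over functions of $x$ in (5). By (4) and the full rank of $\mathbb P(g,x)$, we obtain $f=\varphi$. This proves (b). Substituting it into (5) proves (a). □

*Proof of Theorem 4.* We show that $\theta'_c=\theta_c$ by induction in topological order. This contradicts $\theta'\ne\theta$.

The set $\{c\}\cup\mathrm{Pa}(c)$ has at most $m+1\le r$ nodes. Apply Lemma 6(a) to the subgraph of edges from hidden nodes to their entry children. Place a marker at the observed end of each resulting path. The set $B$ of marked nodes is matched.

While $B\not\subseteq\mathrm{An}(c)$, take the last node $w$ of $B\setminus\mathrm{An}(c)$. No other marked node descends from $w$. Since all paths start in $\mathrm{An}(c)$, the node $w$ has a predecessor $g$ on its path. Lemmas 8 and 9(b) give
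$$\mathbb E[\varphi(g)F(B\setminus\{w\})]=\mathbb E'[\varphi(g)F(B\setminus\{w\})]$$
for all $\varphi,F$. We can therefore move the marker from $w$ to $g$, and $B$ remains matched.

When this process stops, one marker is at $c$. The others form a tuple $z$ of proper ancestors of $c$, one on the path from each parent. We have
$$\mathbb P(c=t,z)=\sum_u\theta_c(t\mid u)\,\mathbb P(\mathrm{Pa}(c)=u,z),$$
and likewise with primes. The left sides agree because $B$ is matched. The matrices on the right agree by induction, and they are invertible because $\theta\notin Z$. Hence $\theta'_c=\theta_c$. □

### 5.4. Estimation from moments

Chaganty and Liang emphasize that the order of their moments does not grow with treewidth. With enough views, this property is retained.

**Corollary 1 (Consistent estimation).** *Under the hypothesis of Theorem 4, fit $\psi(\theta)$ by least squares over $\Theta$ to the empirical distribution of $n$ independent samples. For generic true parameters $\theta^*$, any global minimizer is within $O_P(n^{-1/2})$ of a relabeling of $\theta^*$. If $m\ge2$ and $r\ge m+2$, it suffices to fit the marginals on at most $(m+1)^2$ observed nodes.*

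*Proof.* Let $\hat\psi$ be the empirical distribution. A minimizer satisfies
$$\|\psi(\hat\theta)-\psi(\theta^*)\|\le2\|\hat\psi-\psi(\theta^*)\|=O_P(n^{-1/2}).$$
Compactness and Theorem 4 give convergence to the set of relabelings. Injectivity of the derivative there gives the rate.

For the last claim, redefine $\psi$ and each $\psi_w$ to list only the stated marginals. The network and each $\mathcal G_w$ have at least $m+1$ views per hidden node. Using exactly $m+1$ of them, there are no deceptive assignments. The proof of Theorem 3 then needs only the functions (3), each involving at most $(m+1)^2$ observed nodes. The rest of the proof of Theorem 4 uses observed sets of size at most $m+1$. □

**Example: affine planes.** Let the $q^2$ points of an affine plane of order $q\ge3$ be hidden roots. Let each of its $q^2+q$ lines be an observed child of its points. Lines through a point meet nowhere else, so $m=q$ and $r=q+1$, and Theorem 4 applies. No observed node has a single parent, and there are only $1+1/q$ observed nodes per hidden node.

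## 6. Discussion

Three views determine how a hidden variable relates to those views. Determining its role in a table with $m$ parents can take $m$ downstream views. Generically, that many leave only finitely many possibilities, and one more leaves only relabelings. Counting views as Chaganty and Liang (2014) do, Lemma 1 shows that for $m\ge4$, generic consistent estimation is always possible with $m+2$ views and can be impossible with $m-1$.

The closest work on general discrete networks is that of Allman et al. (2009; 2014), from which we take the generic viewpoint and the use of Kruskal's theorem. The later paper classifies binary networks with one hidden parent of up to four observed nodes, and calls for graphical rules covering larger classes. D'Amour (2019) showed that identifying a factor model for several causes does not identify their effect on an outcome. Theorem 1 adds the observation that his graph, with leaves attached, is bottlenecked. Park et al. (2017) extend bottlenecks and exclusive views through successive conditioning and marginalization, mainly for undirected pairwise models.

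Another line of work identifies layered models (Gu & Dunson, 2023; Lee & Gu, 2025) and latent graphs whose variables are measured directly (Zhang et al., 2026). Those results also recover unknown graphs, which ours do not. Their conditions concern the connections from each latent layer to the layer below, such as children with a single parent or disjoint matchings. Our theorems allow edges between arbitrary depths, together with hidden nodes that have neither an observed child nor a child of their own.

Several techniques have precedents. Geiger et al. (1996) use Jacobian rank to find the dimension of a hidden-variable network. Lemma 3 is a degeneration in the spirit of tropical dimension bounds (Draisma, 2008; Cueto et al., 2010). Lemma 6 parallels the connection between rank and disjoint treks in Gaussian models (Sullivant et al., 2010). Passing from a dimension statement with one unit to spare to uniqueness has an analogue for secant varieties (Casarotti & Mella, 2023), although we do not use that theorem.

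We have not determined whether $\max(3,m)$ downstream views already give generic uniqueness, or whether one of them may be replaced by a view that is not downstream. The estimator in Corollary 1 is also nonconvex, and its constants depend on the model. It remains open whether a tractable combination of moments and likelihoods can reach these thresholds.

## A. Proofs

### A.1. Lemma 1

If $A(h,x_i)$ and $A(h,x_j)$ meet, then $x_i$ and $x_j$ are joined by a trail that has no collider and avoids $h$. If both sets meet $\mathrm{An}(h)$, they are joined by a walk on which $h$ occurs once, as the only collider. Either case contradicts d-separation by $h$. So the sets are disjoint, and at least $r-1$ of them miss $\mathrm{An}(h)$.

Each corresponding $x_i$ descends from $h$. Otherwise $\mathrm{An}(x_i)=A(h,x_i)$ would be disjoint from $\mathrm{An}(h)$, making $x_i$ independent of $h$. □

### A.2. Lemma 2

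Polynomial maps do not increase semialgebraic dimension, so $\dim\psi(Z)<\dim\Theta$. If $\psi^{-1}(\psi(Z))$ had nonempty interior, it would contain an open set on which $\psi$ is an embedding, contradicting this inequality. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. This proves the second claim.

Apply it to the union of the boundary of $\Theta$ and the set where $D\psi$ is not injective. All aliases of a generic point are then isolated. They form a compact set, so they are finite in number. □

### A.3. Lemma 5

**The form of a deceptive assignment.** Suppose $\rho_g(u)=y\ne u_g$. At least $r-1\ge2$ branches of $g$ have view $y$, so they are not free. By (C1), $c$ is in no branch of $g$. These branches must therefore be occupied by the other parents of $c$, of which there are at most $m-1\le r-1$.

It follows that $r=m$, and that the other parents occupy $r-1$ branches, one each. By (C2), they all have value $y$. Thus $u$ is determined by $g$, $u_g$ and $y$. Let $A^*$ be the remaining branch of $g$, and $x^*$ its view. This branch is free in every assignment $\omega(c,\cdot,\cdot)$.

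**The test function.** Fix $t\ne y$. If $c$ is observed or $t<y$, set $K=\emptyset$. Otherwise, let $K$ consist of the nodes in branches of $c$ that do not descend from $c$. In either case, $K$ is ancestral and contains only hidden nodes. Define
$$\Gamma=\prod_{e\in K}\mathbf 1[\text{at most one view of }e\text{ is}\ge t],\qquad F=\mathbf 1[\rho_c=t,\ \rho_g=y,\ x^*=u_g]\;\Gamma.$$
The factor for $e$ is a function of $\rho_e$. Indeed, when $\rho_e$ is a single value, the factor equals $\mathbf 1[\rho_e<t]$.

**The contribution of $c$.** If $F(\omega(c,u',t'))\ne0$, then $t'=t$, $u'_g=u_g$ and $\rho_g(u')=y$. Hence $u'=u$.

Conversely, $F=1$ at $\omega(c,u,t)$. Only $\Gamma$ needs checking, and only when $t>y$. In that case, the clamped nodes of value at least $t$ are among $g$ and $c$. Since $t\ge1$, every node of value at least $t$ descends from $g$. For $e\in K$, we have $g\notin\mathrm{An}(e)$, so (1) shows that at most one view of $e$ descends from $g$. Thus $\Gamma=1$, and $c$ contributes exactly $\lambda(c,u,t)$ to (2).

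**The other contributions.** Proper ancestors of $c$ contribute zero by hypothesis. Let $c'\notin\mathrm{An}(c)$, and consider any assignment $\omega(c',u',t')$.

*Case 1: $c'\notin A^*\cup K$.* Then $c'$ is not an ancestor of $x^*$, $g$, $c$, or any member of $K$. By Lemma 4, $F$ is blind to $c'$.

*Case 2: $c'\in K$.* All clamped nodes lie in a single branch of $c$. So $c$ has value $0$ and $\rho_c=0$. Since $K\ne\emptyset$ implies $t>y\ge0$, we have $F=0$.

*Case 3: $c'\in A^*$.* Suppose $F\ne0$. All clamped nodes lie in $A^*\cup\{g\}$, so the other branches of $g$ are free. The condition $\rho_g=y$ therefore forces $g=y$. The other parents of $c$ lie in those free branches and have values at most $y$. Since $c$ is unclamped, its value is $y$. If $c$ is observed, this already contradicts $\rho_c=t$.

Let $c$ be hidden. No clamped node descends from $c$, because $A^*\cup\mathrm{An}(g)$ is ancestral and omits $c$. By (C2), every view of $c$ is at least $y$. Hence $t>y$, and at least $r-1$ branches of $c$ contain a clamped node of value at least $t$. These nodes lie in $K$.

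Since $r-1\ge2$, (C1) shows that $c'$ is in no branch of $c$. The nodes just found are therefore parents of $c'$. As $r=m$, at most one parent of $c'$ has value below $t$.

Choose a parent $e\in K$ of $c'$ with value at least $t$. The clamped nodes of value below $t$ are among $c'$ and one of its parents. By (C1), they meet at most one branch of $e$. By (C2), at least $r-1\ge2$ views of $e$ are then at least $t$. This gives $\Gamma=0$, a contradiction.

Equation (2) now yields $\lambda(c,u,t)=0$ for every $t\ne y$. Finally, $\sum_t\lambda(c,u,t)=0$ gives $\lambda(c,u,y)=0$. □
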